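\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Note on the Phase Transition of Edge Least Squares\\ for the Matrix Completion Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Edge Least Squares (ELS), the message passing form of Alternating Minimization, on a random $n\times n$ matrix of rank $r\ge2$. The revealed entries form a random $(r+1)$-regular graph together with an average of $c$ further entries per row. On the basis of simulations in this model, Gamarnik and Misra suggested that ELS succeeds once $c$ passes a critical degree, and that it needs fewer entries than ordinary Alternating Minimization. We show that no constant $c$ is enough for exact convergence. If $c\le a_1\log n/\log\log n$, then with high probability the solution is unstable, and the messages fail to converge to it from almost every initialization, however close. This is tight up to the constant: ELS converges locally if $c\ge a_2\log n/\log\log n$. Ordinary Alternating Minimization converges locally as soon as $c\to\infty$.
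\end{abstract}

\section{Introduction}
In matrix completion one is shown a few entries of a low rank matrix and asked for the rest. A popular method, notably in recommendation systems, is to guess one factor of the matrix, fit the other by least squares, and repeat. This note concerns the number of entries needed by the message passing form of that method.

\subsection{Formulation}
Fix $r\ge2$. Let $M=\alpha\beta^T$, where $\alpha,\beta\in\R^{n\times r}$ have independent entries uniform on $[-1,1]$. Their rows, written as column vectors, are $\alpha_i$ and $\beta_j$. The revealed entries form the edge set $\Ed$ of a bipartite graph $\G=\G_0\cup\G_1$ on the rows and columns of $M$. Here $\G_0$ is a uniformly random $(r+1)$-regular bipartite graph, and $\G_1$ contains each edge independently with probability $c/n$. The two graphs and the factors are independent. This is the model simulated by Gamarnik and Misra \cite[Section 3]{GM}.

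The standard guarantees for exact completion, from Cand\`es and Recht \cite{CR}, Keshavan et al.\ \cite{KMO} and Jain et al.\ \cite{JNS} to the recent work of Cai et al.\ \cite{CLY}, use $\Omega(\log n)$ entries per row. Under uniform sampling this is unavoidable, since otherwise some row is empty. The graph $\G_0$ removes that obstruction, so it makes sense to ask whether a bounded $c$ is enough.

\subsection{Algorithms and the results}
Following \cite{GM}, we call ordinary Alternating Minimization Vertex Least Squares (VLS), and its message passing form Edge Least Squares (ELS). The latter appears earlier in the thesis of Keshavan \cite{Kes}. The theorems of \cite{GM} concern positive matrices of rank one, where each update is a convex combination. Liu and Olshevsky \cite{LO} later bounded the asymptotic rate of VLS in the same setting. For $r\ge2$, the simulations in \cite{GM} indicate a critical value of $c$ for each algorithm, smaller for ELS than for VLS, and a proof is posed as an open problem. Okajima and Kabashima \cite{OK} studied a regularized ELS numerically and found that without damping it falls short of its predicted performance. Yalcin et al.\ \cite{YZLS} proved that gradient methods can fail on specially designed patterns, because of spurious local minima. We know of no published lower bound for ELS on random patterns beyond those valid for every algorithm.

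We establish three results, each holding with high probability (w.h.p.) as $n\to\infty$. The positive constants $a_1,a_2$ depend only on $r$.
\begin{itemize}
\item[(a)] If $c\le a_1\log n/\log\log n$, the initializations from which the ELS messages converge to a factorization of $M$ have Lebesgue measure zero (Theorem \ref{thm:lower}).
\item[(b)] If $c\ge a_2\log n/\log\log n$, ELS converges geometrically from every initialization close enough to the solution (Theorem \ref{thm:upper}).
\item[(c)] VLS has the latter property whenever $c\to\infty$ (Theorem \ref{thm:VLS}).
\end{itemize}
Thus convergence of ELS at bounded average degree does not extend to higher rank in this model, and for local convergence the suggested order of the two algorithms is reversed. The instability comes from vertices of degree $r+1$, but the threshold is not the point where they disappear. On both sides of it there are about $2ne^{-c}=n^{1-o(1)}$ of them.

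Our approach is to linearize ELS, which gives a non-backtracking matrix with signed, dependent, heavy-tailed weights. Cycle weights have been used to control the spectral radius of heavy-tailed matrices with independent entries \cite{BCCT,Han}. Here we find one heavy cycle and use the Remez inequality to show that the rest of the graph cannot cancel it. For the converse we interpolate between two deformations of the matrix.

\section{The Algorithms and their Linearization}\label{sec:lin}
We write $u\sim v$ for adjacency in $\G$ and $d_v$ for the degree. The \emph{factor} $\xi_v$ is $\alpha_v$ if $v$ is a row and $\beta_v$ if it is a column. Almost surely any $r$ factors are linearly independent. We write $\rho$ for the spectral radius and $s\wedge t$ for $\min(s,t)$. The constant $C$ depends only on $r$ and may change from line to line.

\noindent\rule{\linewidth}{1pt}

\noindent EDGE LEAST SQUARES (ELS)

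\noindent\rule{\linewidth}{1pt}
\begin{enumerate}
\item Start from vectors $y_{j\to i,0}\in\R^r$, one for each $(i,j)\in\Ed$.
\item For $t=0,\dots,T-1$, compute on all edges
\begin{align*}
x_{i\to j,t+1}&=\arg\min_{x\in\R^r}\sum_{k\sim i,\,k\ne j}(x^Ty_{k\to i,t}-M_{ik})^2,\\
y_{j\to i,t+1}&=\arg\min_{y\in\R^r}\sum_{k\sim j,\,k\ne i}(y^Tx_{k\to j,t+1}-M_{kj})^2.
\end{align*}
\item Average the messages leaving each vertex to obtain $X_T,Y_T\in\R^{n\times r}$. Return $X_TY_T^T$.
\end{enumerate}
\noindent\rule{\linewidth}{1pt}

VLS is the same iteration with no index left out of the sums, so that it keeps one vector per vertex.

Arrange the ELS messages as $|\Ed|\times r$ matrices $x_t,y_t$, and let $x^*_{i\to j}=\alpha_i$ and $y^*_{j\to i}=\beta_j$. We say that ELS \emph{converges to $M$} if $x_ty_t^T\to x^*y^{*T}$. This does not depend on the choice of factorization, and it implies that the output tends to $M$.

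The converse holds almost surely if Step 3 uses averaging weights drawn once from a density. Indeed, each output entry is a quadratic polynomial in the weights. If such polynomials tend to a constant on a set of positive measure, they do so everywhere, including at the weights which select single messages. For exactly equal weights, we do not rule out that the averages converge while the messages do not.

For distinct neighbors $u,w$ of $v$, define
\[
A_v=\sum_{s\sim v}\xi_s\xi_s^T,\qquad A_{v\to w}=A_v-\xi_w\xi_w^T,\qquad g(u,v,w)=\xi_w^TA_{v\to w}^{-1}\xi_u .
\]
We call $g(u,v,w)$ a \emph{gain} at $v$. Let $K_v$ be the $d_v\times d_v$ matrix with $(w,u)$ entry $g(u,v,w)$ and zero diagonal. Let $H_v$ be the orthogonal projection with entries $\xi_w^TA_v^{-1}\xi_u$. Direct sums over the rows and over the columns give operators $K_R,H_R$ and $K_C,H_C$ on $\R^{\Ed}$. Put
\[
L=K_CK_R,\qquad B=\begin{pmatrix}0&K_R\\K_C&0\end{pmatrix}.
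\]
Thus $\rho(L)=\rho(B)^2$. The matrix $B$ is indexed by directed edges, and has the entry $g(u,v,w)$ in row $v\to w$ and column $u\to v$.

\begin{lemma}\label{lem:lin}
Almost surely the following hold, with eigenvalues counted by algebraic multiplicity.
\begin{itemize}
\item[(a)] $L$ has the eigenvalue $1$ at least $r^2$ times. If it has only $r^2$ eigenvalues of modulus at least $1$, then ELS converges to $M$ geometrically from a neighborhood of $y^*$. The same holds for VLS, with $H_CH_R$ and $\beta$ in place of $L$ and $y^*$.
\item[(b)] For almost every $y_0$, all the minimizers in ELS are unique. If $\rho(L)>1$, then for almost every $y_0$ ELS does not converge to $M$.
\end{itemize}
\end{lemma}

Part (b) follows the stable manifold argument used for gradient descent in \cite{LSJR}. It needs an extra step, because the ELS update is singular at the solution.

\begin{proof}
Let $\Phi$ be the rational map $y_t\mapsto y_{t+1}$. Differentiating the normal equations at the solution gives
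\[
\delta x_{i\to j}=-A_{i\to j}^{-1}\sum_{k\sim i,\,k\ne j}\beta_k\,(\alpha_i^T\delta y_{k\to i}).
\]
So the numbers $\beta_j^T\delta x_{i\to j}$ are obtained from the numbers $\alpha_i^T\delta y_{j\to i}$ by applying $-K_R$, and similarly for the second half step. Hence $D\Phi(y^*)=VU$ and $L=UV$ for some $V$, where $U\delta y=(\alpha_i^T\delta y_{j\to i})_{ij}$. The two matrices have the same nonzero eigenvalues.

Since $\Phi(yQ)=\Phi(y)Q$ for invertible $Q\in\R^{r\times r}$, the derivative is the identity on the $r^2$-dimensional space $\{y^*Q\}$. Also, $\Phi$ induces a map $\bar\Phi$ on the Grassmannian of column spans $[y]$, which fixes $[y^*]$. The nonzero eigenvalues of its derivative $J$ at that point are those of $L$, with $r^2$ copies of $1$ removed. As $x_{t+1}y_{t+1}^T$ is a smooth function of $[y_t]$ near $[y^*]$, this proves (a). For VLS, replace $A_{v\to w}$ by $A_v$.

Suppose $\rho(L)>1$. In a chart around $[y^*]$, let $E_1\ne0$ and $E_2$ be the spectral subspaces of $J$ for the moduli $>1$ and $\le1$. Choose norms and $\epsilon>0$ so that $J$ expands $E_1$ by at least $1+3\epsilon$ and $E_2$ by at most $1+\epsilon$. Choose a closed ball on which $\bar\Phi-J$ is $\epsilon$-Lipschitz in the maximum of these norms. If the difference of two points of the ball has its larger component in $E_1$, so does the difference of their images, and that component grows by a factor at least $1+2\epsilon$. Therefore the closed set of points whose orbits stay in the ball meets each translate of $E_1$ at most once, and is null. If ELS converges to $M$, then $[y_t]\to[y^*]$, so the orbit enters this null set.

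It remains to show that preimages of null sets under a half step are null. This also gives uniqueness of the minimizers. A half step is a product of rational maps, one per vertex. At a vertex of degree $d=r+1+h$ with data $m\in\R^d$, the map sends $(y_k)_{0\le k<d}$ to the solution $(x_j)$ of
\begin{equation}\label{eq:normal}
\sum_{k\ne j}y_k(m_k-y_k^Tx_j)=0,\qquad 0\le j<d.
\end{equation}
Its Jacobian determinant is rational in $(m,y)$, and $m$ has a density. So it suffices to find one pair $(m,y)$ where the determinant is nonzero.

Take all $m_k=1$. Take $y_k=0$ for $k>r$, and $y_j^Ty_k=\one_{j=k}-\frac1{r+1}$ for $j,k\le r$. Then $\sum y_k=0$ and $\sum y_ky_k^T=I$. The solution is $x_j=-(r+1)y_j$ for $j\le r$, and $x_j=0$ otherwise. Let $(\delta_k)$ lie in the kernel of the derivative, and put $\sigma=\sum_k\delta_k$. For $j>r$, differentiating (\ref{eq:normal}) gives $\delta_j=\sigma$. For $j\le r$ it gives
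\[
h\sigma+(r+1)\sum_{k\le r,\,k\ne j}y_k\,\delta_k^Ty_j=0 .
\]
In the basis $(y_k)_{k\le r,k\ne j}$, the coefficients of $\sigma$ are $(y_k-y_j)^T\sigma$. Hence
\[
\delta_k^Ty_j=\frac h{r+1}(y_j-y_k)^T\sigma\qquad(j,k\le r,\ j\ne k).
\]
Summing over $j$ gives $\delta_k^Ty_k=hy_k^T\sigma$. Summing over $k$ and adding this diagonal term gives $\sum_{k\le r}\delta_k=2h\sigma$. So $\sigma=3h\sigma$, which forces $\sigma=0$, and then every $\delta_k$ vanishes.
\end{proof}

\section{Lower Bound for ELS}
Our main result is the following.

\begin{theorem}\label{thm:lower}
For every $r\ge2$ there exist $a_1>0$ and $\lambda>1$ with the following property. If $0\le c\le a_1\log n/\log\log n$, then w.h.p.\ $\rho(L)\ge\lambda$, and ELS fails to converge to $M$ from almost every initialization.
\end{theorem}

Before the proof, we describe the mechanism. A gain at a vertex of degree $r+1$ is a ratio of two determinants, and exceeds $t$ with probability of order $1/t$. A cycle through such a vertex therefore has a product of gains above $1$ with probability roughly proportional to the product of its other gains. Summed over the cycles of length $\ell$, these probabilities come to at least $e^{-O(c)}\mu^{\ell}$ for some $\mu>1$. We can take $\ell$ of order $\log n/\log c$, so the sum diverges when $c\log c$ is a small multiple of $\log n$.

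The first lemma supplies $\mu$. In rank one, the matrices $N_k$ below are the coefficients of a convex combination, and the lemma is false.

\begin{lemma}\label{lem:mu}
There exist $\mu\in(1,2]$ and $\epsilon_0>0$, depending only on $r$, such that the following holds. Let $d\ge r$, let $\xi_1,\dots,\xi_d$ be independent and uniform on $[-1,1]^r$, and put $N_k=(\sum_l\xi_l\xi_l^T)^{-1}\xi_k\xi_k^T$. Then for all unit vectors $x,y$,
\[
\E[1\wedge\|N_1x\|]\ge\mu/d,\qquad \E[1\wedge|y^TN_1x|]\ge\epsilon_0/d .
\]
\end{lemma}

\begin{proof}
The vectors $N_kx$ sum to $x$. Almost surely they are nonzero and no two are parallel, so $\sum_k(1\wedge\|N_kx\|)>1$. Also $y^TN_1x\ne0$ almost surely. By symmetry, continuity and compactness, the lemma holds for any bounded range of $d$.

Now let $d\to\infty$, $x_d\to x$ and $y_d\to y$. Since $dN_1\to3\xi_1\xi_1^T$ almost surely, Fatou's lemma gives
\[
\liminf d\,\E[1\wedge\|N_1x_d\|]\ge3\,\E\big[\|\xi_1\|\,|\xi_1^Tx|\big]>3\,\E(\xi_1^Tx)^2=1 .
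\]
Likewise $\liminf d\,\E[1\wedge|y_d^TN_1x_d|]\ge3\,\E|y^T\xi_1\xi_1^Tx|>0$. By compactness the bounds are uniform in $d$.
\end{proof}

Put $D=r+1$ and $a_1=\log\mu/(22(r+3))$. Let $\ell$ be the largest even integer not exceeding $\log n/(10\log(c+2D))$. For large $n$ we have $\ell\ge\log n/(11\log\log n)$, so
\begin{equation}\label{eq:ell}
(c+2D)^\ell\le n^{1/10},\qquad e^{-(r+3)c}\ge\mu^{-\ell/2}.
\end{equation}
Call an $\ell$-cycle $\gamma$ \emph{marked} if it has a neighbor $z\notin\gamma$ such that $z$ and all neighbors of $z$ have degree $D$. Put $\pi(\gamma)=\prod_{v\in\gamma}(d_v-1)^{-1}$, and note that $\pi(\gamma)\le2^{-\ell}$.

\begin{lemma}\label{lem:graph}
Under the hypothesis of Theorem \ref{thm:lower}, w.h.p.
\begin{itemize}
\item[(a)] no connected subgraph of $\G$ with at most $3\ell$ edges contains two cycles;
\item[(b)] the sum of $\pi(\gamma)$ over the marked $\ell$-cycles is at least $\mu^{-\ell/2}/(4\ell)$.
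\end{itemize}
\end{lemma}

\begin{proof}
Generate $\G_0$ by matching $Dn$ row half-edges to $Dn$ column half-edges uniformly. The outcome is simple with probability bounded away from zero, and is uniform on that event \cite{Wor}. So we may work in the multigraph that keeps the edges of $\G_0$ and $\G_1$ separate, with colors $0$ and $1$. There, any $e\le n$ prescribed edges are present in color $0$ with probability at most $(2D/n)^e$, and are present with probability at most
\begin{equation}\label{eq:edges}
((c+2D)/n)^e.
\end{equation}
A minimal connected graph with two cycles is a path with one more edge at each end. The expected number of these with at most $3\ell$ edges is at most $C\ell^3(c+2D)^{3\ell}/n=o(1)$. This proves (a). Double edges count as cycles here, so merging them changes nothing near an $\ell$-cycle.

For (b), consider colored cycles $(v_0,\dots,v_{\ell-1})$ in which $v_0$ is a row and both edges at $v_0$ have color $0$. Let $z$ be the vertex matched to the first unused half-edge of $v_0$. Let $Z$ be the sum of $\pi$ over those cycles for which $z$ and its $\G_0$-neighbors meet no edge of color $1$.

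Condition on the presence of one colored cycle, or of two disjoint ones. Count the further edges of color $1$ at the cycle vertices, at each $z$, and at its $r$ other $\G_0$-neighbors. Outside an event of probability $n^{-1+o(1)}$, these $O(\ell)$ vertices are distinct and no such edge joins two of them. So the counts are within total variation distance $n^{-1+o(1)}$ of independent copies of a Poisson variable $X$ with mean $c$.

There are $(1+o(1))n^\ell$ vertex sequences. An edge of color $1$ contributes $c/n$. An edge of color $0$, with the half-edge at its tail specified, contributes $(1+O(\ell/n))/n$. A vertex entered in color $s$ has $r+s$ half-edges left. If it is left in color $s'$, its degree minus one is $r+s+s'+X$. We are led to the matrix
\[
T_{s0}=\E\frac{r+s}{r+s+X},\qquad T_{s1}=\E\frac c{r+s+1+X}=\E\frac X{r+s+X},\qquad s\in\{0,1\}.
\]
It is stochastic, and $T_{s0}\ge e^{-c}$. Using (\ref{eq:ell}) to sum the errors, we obtain
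\[
\E Z=(1+o(1))p+O(n^{-1/2}),\qquad p=e^{-(r+2)c}(T^{\ell-1})_{00}\ge\mu^{-\ell/2}.
\]

In the same way, disjoint pairs contribute $(1+o(1))p^2+O(n^{-1/2})$ to $\E Z^2$. Pairs with the same underlying cycle contribute at most $2\ell\,2^{-\ell}\E Z$. In any other pair, the second cycle adds $k\ge1$ new arcs to the first. There are $\ell^{O(k)}$ such shapes, each with expected count at most $(c+2D)^{2\ell}n^{-k}$, for a total of $O(n^{-1/2})$. Since $p\ge2^{-\ell/2}\ge n^{-1/20}$, Chebyshev's inequality gives $Z\ge p/2$ w.h.p. Each marked cycle is counted in $Z$ at most $2\ell$ times.
\end{proof}

We will use the Remez inequality \cite{Rem} in the following form. If $P$ is a real polynomial of degree at most $d$, and $S$ is a subset of positive measure of an interval $I$, then
\begin{equation}\label{eq:remez}
\sup_I|P|\le(4|I|/|S|)^d\sup_S|P| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
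Fix a graph as in Lemma \ref{lem:graph}, so that only the factors are random. For each marked cycle $\gamma$, fix a vertex $z$ as in the definition and a labeling $\gamma=(v_0,\dots,v_{\ell-1})$ with $v_0\sim z$. Indices are taken modulo $\ell$. By part (a), the $3$-neighborhoods of these cycles are disjoint, and each is a cycle with trees attached.

\medskip\noindent\emph{A pole of one gain.}
Let $\tau=\tau_\gamma$ be the first coordinate of $\xi_z$. Let $\mathcal K$ be the set of the $D^2$ directed edges $v\to w$ with $v\sim z$. Only these rows of $B$ depend on $\tau$. By Cramer's rule their nonzero entries are
\[
g(u,v,w)=\pm\frac{q_{v\to u}(\tau)}{q_{v\to w}(\tau)},\qquad q_{v\to w}(\tau)=\det(\xi_s:s\sim v,\ s\ne w).
\]
Each $q_e$ is affine in $\tau$, with coefficients bounded by $C$. Put $e_0=(v_0\to v_1)$. Let $\mathcal A_\gamma$ be the event that $q_{e_0}$ has exactly one zero $\tau_0$, that $|\tau_0|<1/2$, and that
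\[
|q_e(\tau_0)|>\epsilon_1\quad(e\in\mathcal K\setminus\{e_0\}),\qquad \|\xi_{v_{-1}}\|,\ \|\xi_{v_0}\|,\ \|\xi_{v_1}\|>\epsilon_1 .
\]
This event does not involve $\tau$. It has probability at least $\epsilon_1$ if $\epsilon_1=\epsilon_1(r)$ is small. To see this, place the $r$ factors forming $q_{e_0}$ in general position in the hyperplane where the first coordinate vanishes, and choose the other factors generically. Then $\tau_0=0$ and the displayed quantities are nonzero. The conditions are open, and they concern the same finite tree for every $\gamma$.

\medskip\noindent\emph{The other gains.}
Let $W=\prod_{t=1}^{\ell-1}g(v_{t-1},v_t,v_{t+1})$, which does not involve $\tau$ either. With $p_t=A_{v_t\to v_{t+1}}^{-1}\xi_{v_{t-1}}$ and $N_t=p_t\xi_{v_{t-1}}^T$, we have
\[
W=\big(\xi_{v_0}^TN_{\ell-1}N_{\ell-3}\cdots N_3\,p_1\big)\big(\xi_{v_{-1}}^TN_{\ell-2}N_{\ell-4}\cdots N_4\,p_2\big).
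\]
The matrix $N_t$ depends only on the factors of the neighbors of $v_t$ other than $v_{t+1}$. These sets of vertices are disjoint. Thus $N_3,\dots,N_{\ell-1}$ are independent of each other and of $(\one_{\mathcal A_\gamma},p_1,p_2,\xi_{v_0},\xi_{v_{-1}})$. On $\mathcal A_\gamma$ we have $\|p_t\|\ge\epsilon_1/(r(d_{v_t}-1))$ for $t=1,2$.

Apply the matrices one at a time, using $1\wedge st\ge(1\wedge s)(1\wedge t)$. Use the second bound of Lemma \ref{lem:mu} for $N_{\ell-1}$ and $N_{\ell-2}$, and the first bound for the others. This gives
\begin{equation}\label{eq:W}
\E\big[\one_{\mathcal A_\gamma}(1\wedge|W|)\big]\ge\mu^\ell\pi(\gamma)/C .
\end{equation}
Set
\[
\lambda=\mu^{1/8},\qquad \eta=\tfrac12\lambda^{-2\ell}(1\wedge|W|),\qquad I=[\tau_0-\eta,\tau_0+\eta].
\]
Call $\gamma$ \emph{active} if $\mathcal A_\gamma$ holds and $\tau\in I$. This has probability $\E[\one_{\mathcal A_\gamma}\eta]$. By (\ref{eq:W}) and Lemma \ref{lem:graph}(b), these probabilities sum to at least $\mu^{\ell/4}/(C\ell)\to\infty$. Different cycles are active independently, so w.h.p.\ some cycle is active.

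\medskip\noindent\emph{No cancellation.}
Order the marked cycles. Condition on $\gamma$ being the first active one, and on all coordinates of the factors except $\tau=\tau_\gamma$. Then $\tau$ is uniform on $I$. It remains to show that
\[
S=\{\tau\in I:\rho(B(\tau))\le\lambda\}
\]
has measure $o(|I|)$, uniformly in the conditioning. For $k\ge1$ define
\[
P_k(\tau)=\operatorname{tr}\big(B(\tau)^{k\ell}\big)\prod_{e\in\mathcal K}q_e(\tau)^k .
\]
The trace is a sum over closed non-backtracking walks. By Lemma \ref{lem:graph}(a), a walk needs at least $\ell$ steps to return to a directed edge of $\mathcal K$, and it can return to $e_0$ in exactly $\ell$ steps only by following $\gamma$. So a closed walk of length $k\ell$ uses each $e\in\mathcal K$ at most $k$ times. It follows that $P_k$ is a polynomial of degree at most $D^2k$.

At $\tau_0$, only the walks that use $e_0$ exactly $k$ times survive. They are the $\ell$ rotations of the walk going $k$ times around $\gamma$, and all have the same weight. Hence
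\[
|P_k(\tau_0)|\ge\big(\epsilon_1^{D^2}|W|\big)^k .
\]
On $S$ we have $|q_{e_0}|\le C\eta$, and so $|P_k|\le2|\Ed|\,(C\eta\lambda^\ell)^k$. If $|S|>0$, apply (\ref{eq:remez}), take $k$th roots and let $k\to\infty$ with $n$ fixed. We get
\[
|W|\le C\eta\lambda^\ell(4|I|/|S|)^{D^2}.
\]
Since $\eta\le\lambda^{-2\ell}|W|$, this gives $|S|/|I|\le C\lambda^{-\ell/D^2}\to0$. Thus w.h.p.\ $\rho(L)=\rho(B)^2>\lambda$, and Lemma \ref{lem:lin}(b) completes the proof.
\end{proof}

\section{Upper Bounds for ELS and VLS}
We now show that the range of $c$ in Theorem \ref{thm:lower} has the right order.

\begin{theorem}\label{thm:upper}
For every $r\ge2$ there exists $a_2$ with the following property. If $a_2\log n/\log\log n\le c\le n$, then w.h.p.\ $L$ has only $r^2$ eigenvalues of modulus at least $1$, and ELS converges to $M$ geometrically from a neighborhood of $y^*$.
\end{theorem}

Near the threshold some gains are of size $n^{1-o(1)}$, so a norm bound on $L$ is of no use. Taking absolute values loses the cancellation that makes ELS contract. We therefore multiply the exceptional gains by a complex parameter $\theta$, use a norm bound for small $\theta$ and absolute values for large $\theta$, and interpolate.

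Say that $v$ has \emph{type} $k\in[r]$ if $\xi_v$ is within distance $1/(4\sqrt r)$ of one half of the $k$th coordinate vector, and type $0$ if there is no such $k$. Each nonzero type has the same probability $p_0>0$. Call $v$ \emph{good} if it has at least $p_0c/4$ neighbors in $\G_1$ of each nonzero type, and \emph{bad} otherwise. A matrix made of one factor of each nonzero type has least singular value at least $1/4$. So for large $n$,
\begin{equation}\label{eq:good}
A_{v\to w}\succeq(c/C)I\quad\text{and}\quad|g(u,v,w)|\le C/c\qquad\text{if $v$ is good.}
\end{equation}

Define $B(\theta)$ and $L(\theta)$ by multiplying $K_v$ by $\theta$ at every bad vertex. Let $f(\theta)$ be the product of the $r^2+1$ largest moduli of eigenvalues of $L(\theta)$. Our aim is to show $f(1)<1$. Put
\[
\Theta=\exp(b\log n/\log\log n),\qquad m=\lceil\log n\rceil,
\]
where the constant $b$ is chosen at the end. The constants $C$ do not depend on $b$. Note that $\Theta$ exceeds every fixed power of $\log n$. Choose $a_2\ge1$ so that $re^{-p_0c/16}\le\Theta^{-10}$ for large $n$.

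W.h.p.\ each side has at least $2p_0n/3$ vertices of each nonzero type. Call this event $\mathcal T$. Fix types satisfying it, and a set $V$ of $O(m)$ vertices. The number of $\G_1$-neighbors of $v\in V$ that lie outside $V$ and have a given nonzero type is binomial, with mean at least $p_0c/2$. It is below $p_0c/4$ with probability at most $e^{-p_0c/16}$. These numbers are independent of each other and of the edges inside $V$. So by (\ref{eq:edges}), for every graph $F$ on $V$ with $e$ edges and every $U\subset V$,
\begin{equation}\label{eq:plant}
\pr(\mathcal T,\ F\subset\G,\ \text{all of $U$ is bad})\le C(2c/n)^e\,\Theta^{-10|U|}.
\end{equation}
The same binomial bound shows that w.h.p.\ no vertex is bad if $c>\log^2n$. In the next two lemmas we assume $c\le\log^2n$.

To bound the gains at a bad vertex, let $\hat\xi_u=\xi_u/\|\xi_u\|$ and define
\[
\nu_v=\frac{\sqrt r}{\|\xi_v\|},\qquad
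\Lambda_v=\max_Q|\det(\hat\xi_u:u\in Q)|^{-1},\qquad
\Psi_v=\begin{cases}\nu_v,&v\text{ good},\\ \Theta^3\Lambda_v\nu_v,&v\text{ bad},\end{cases}
\]
where $Q$ runs over the sets of $r$ neighbors of $v$. All three are at least $1$. For fixed $v$ let $s_u^2=1-(H_v)_{uu}=\det A_{v\to u}/\det A_v$. Then
\begin{equation}\label{eq:gain}
g(u,v,w)=\frac{(H_v)_{wu}}{s_w^2},\qquad |g(u,v,w)|\le\frac{s_u}{s_w}\le\Lambda_v\nu_u .
\end{equation}
The identity is the leave-one-out formula of linear regression, a case of the Sherman--Morrison formula. The first inequality holds because $I-H_v$ is positive semidefinite. For the second, expand $\det A_{v\to u}$ and $\det A_{v\to w}$ by Cauchy--Binet, and pair the terms by exchanging $w$ for $u$. By Hadamard's inequality, paired determinants are equal or have ratio at most $\Lambda_v\|\xi_w\|/\|\xi_u\|$ in absolute value.

\begin{lemma}\label{lem:moment}
There is an event $\Omega$ of probability $1-o(1)$ on which $d_v\le\log^3n$ and $\Psi_v\le n/\Theta$ for all $v$, and such that for every graph $F$ with $e$ edges on a set $V$ of at most $m+1$ vertices,
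\[
\E\Big[\one_\Omega\one_{F\subset\G}\prod_{v\in V}\Psi_v\Big]\le C^{|V|}(2c/n)^e .
\]
\end{lemma}

\begin{proof}
Let $\Omega_0$ be the event that $\mathcal T$ holds, that all degrees are at most $\log^3n$, and that no cycle of length at most $2m+2$ has all its rows bad or all its columns bad. By (\ref{eq:plant}), the expected number of such cycles on $\mathcal T$ is at most $C\sum_{k\ge4}(2c\,\Theta^{-5})^k=o(1)$. So $\Omega_0$ holds w.h.p.

Condition on graphs and types in $\Omega_0$. This determines the bad vertices, and leaves the factors independent with densities at most $C$. The directions $\hat\xi_u$ then have densities at most $C$ on the sphere. Because $r\ge2$, we have $\E\nu_u\le C$, and the bound on the density of $\hat\xi_u$ survives if the law of $\xi_u$ is reweighted by $\nu_u$.

For $r$ independent directions with bounded densities, $\pr(|\det|\le t)\le Ct$, even if one of them is fixed. It suffices to check this for uniform directions. There $|\det|$ is a product of independent distances to subspaces of codimension $r-1,\dots,1$. The last is at most $t$ with probability at most $Ct$, and the others have integrable reciprocals. Consequently, with or without reweighting, and given the direction of any one neighbor of $v$,
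\begin{equation}\label{eq:Lambda}
\E[\Lambda_v\wedge n]\le Cd_v^{\,r}\log n\le\Theta .
\end{equation}

A good vertex has $\Psi_v>n/\Theta$ with conditional probability at most $C(\Theta/n)^2$. At a bad vertex this event implies $\nu_v(\Lambda_v\wedge n)>n/\Theta^4$, which has conditional probability at most $C\Theta^5/n$. The expected number of bad vertices on $\mathcal T$ is at most $Cn\Theta^{-10}$. Hence $\Omega=\Omega_0\cap\{\max_v\Psi_v\le n/\Theta\}$ holds w.h.p.

Let $U$ be the set of bad vertices of $V$. On $\Omega_0$, the edges of $\G$ at the rows in $U$ form a forest. These rows can therefore be ordered so that each shares at most one neighbor with all the earlier ones together. The same is true of the columns. Reweight by $\prod_{v\in V}\nu_v$, and apply (\ref{eq:Lambda}) in reverse order. The conditional expectation of $\one_\Omega\prod_{v\in V}\Psi_v$ is then at most $C^{|V|}\Theta^{4|U|}$. Summing over $U$ with (\ref{eq:plant}) proves the lemma.
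\end{proof}

\begin{lemma}\label{lem:outer}
W.h.p.\ $f(\theta)\le C$ for all $|\theta|=\Theta$.
\end{lemma}

\begin{proof}
It suffices to bound the spectral radius of the entrywise absolute value $|B(\Theta)|$. A \emph{trail} of length $\ell$ is a non-backtracking sequence of $\ell$ distinct directed edges. Its weight is the product of the entries of $|B(\Theta)|$ over its transitions. A \emph{closed trail} also has a non-backtracking transition from its last edge to its first. We consider only $\ell\le m$. Let $F$ be the undirected graph traced by a trail, with vertex set $V$, degrees $k_v$ and $e\le\ell$ edges. Put $\chi=e-|V|+1$.

\medskip\noindent\emph{The weight of one trail.}
Suppose the trail is closed. It makes at most $k_v$ transitions at $v$. At a bad vertex, bound each gain by $s_u/s_w$. The terms from edges used in both directions cancel. Among the edges used in one direction only, equally many enter and leave each vertex $v$, so there are at most $k_v/2$ of each kind. By (\ref{eq:good}), (\ref{eq:gain}) and $c^2\le\Theta$, the weight on $\Omega$ is at most
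\begin{equation}\label{eq:weight}
\Big(\frac Cc\Big)^\ell\prod_{v\in V}\nu_v^{k_v/2}\prod_{v\in V\text{ bad}}(c\Theta)^{k_v}\Lambda_v^{k_v/2}
\le\Big(\frac Cc\Big)^\ell\prod_{v\in V}\Psi_v^{k_v/2}
\le\Big(\frac Cc\Big)^\ell\Big(\frac n\Theta\Big)^{\chi-1}\prod_{v\in V}\Psi_v .
\end{equation}
The last step uses $k_v\ge2$ and $\sum_v(k_v/2-1)=\chi-1$.

An open trail has one transition fewer, which costs a factor at most $c$. Its first edge and first vertex raise the total exponent of the $\nu_v$ by at most $3/2$, and $F$ may have two leaves. So the final bound in (\ref{eq:weight}) holds with $n^2(n/\Theta)^{\chi}$ in place of $(n/\Theta)^{\chi-1}$.

\medskip\noindent\emph{The sum over trails.}
Cut $F$ at the ends of the trail and at its at most $2\chi$ vertices of degree at least $3$. This leaves at most $3\chi+1$ paths, each traversed whole and at most twice. Up to relabeling, the trail is determined by the lengths and endpoints of these paths and by the order and directions of the traversals. So there are at most $(2\ell)^{C(\chi+1)}$ shapes, each with at most $2n^{|V|}$ labelings.

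Let $Z_\ell$ and $Z'_\ell$ be the total weights of the closed and open trails of length $\ell$. Lemma \ref{lem:moment} and (\ref{eq:weight}) give, for some $C_1=C_1(r)$,
\begin{equation}\label{eq:Z}
\E[\one_\Omega Z_\ell]\le C^\ell\sum_{\chi\ge1}(2\ell)^{C(\chi+1)}\Theta^{1-\chi}\le C_1^\ell,\qquad \E[\one_\Omega Z'_\ell]\le n^3C_1^\ell .
\end{equation}

For each fixed $\ell$ we also have $Z_\ell\le C_1^\ell$ w.h.p., if $C_1$ is large. Indeed, by (\ref{eq:plant}), w.h.p.\ every closed trail of length $\ell$ is a cycle of good vertices, and so has weight at most $(C/c)^\ell$. The number of rooted oriented $\ell$-cycles in $\G_1$ is at most $(2+o(1))c^\ell$ w.h.p., by Chebyshev's inequality. The expected number using an edge of $\G_0$ is $O(c^{\ell-1})$.

Use this for small $\ell$, and Markov's inequality with (\ref{eq:Z}) for the rest. It follows that w.h.p.\ $Z_\ell\le(2C_1)^\ell$ for all $\ell\le m$. With $R=6C_1$ we therefore have w.h.p.
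\[
\sum_{\ell\le m}R^{-\ell}Z_\ell\le\tfrac12,\qquad \sum_{\ell\le m}R^{-\ell}Z'_\ell\le n^4 .
\]

Finally, take any non-backtracking sequence of $m$ directed edges, and erase a loop whenever a directed edge repeats. This produces an ordered list of closed trails and one open trail, whose weights multiply to the original weight. The sequence is recovered by reinserting the loops in reverse order, each at the first occurrence of its initial edge. Hence the entries of $|B(\Theta)|^{m-1}$ sum to at most $R^mn^4\sum_{k\ge0}2^{-k}$. Taking $(m-1)$th roots gives $\rho(|B(\Theta)|)\le C$.
\end{proof}

\begin{lemma}\label{lem:inner}
For $c$ as in Theorem \ref{thm:upper}, w.h.p.\ $f(\theta)\le c^{-1/4}$ for all $|\theta|=n^{-3}$.
\end{lemma}

\begin{proof}
If $c\le\log^2n$, then on $\Omega$ the gains are at most $n^2$ by (\ref{eq:gain}), so $\|\theta K_v\|\le1/c$ at bad vertices. For larger $c$ there are w.h.p.\ no bad vertices. At a good vertex, (\ref{eq:gain}) gives
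\[
K_v-H_v=\big(I-\operatorname{diag}(s_u^{-2})\big)(I-H_v),
\]
which has norm at most $C/c$. Let $\tilde H_R,\tilde H_C$ be the projections obtained from $H_R,H_C$ by setting the bad blocks to zero. Then $\|L(\theta)-\tilde H_C\tilde H_R\|\le C/c$.

Define $U_R,U_C:(\R^r)^n\to\R^{\Ed}$ by $(U_Rx)_{ij}=\beta_j^Tx_i$ and $(U_Cy)_{ij}=\alpha_i^Ty_j$. Let $W_R,W_C$ be block diagonal, with blocks $A_v^{-1}$ at good vertices and $0$ at bad ones. Then
\[
\tilde H_C\tilde H_R=(U_CW_C)(U_C^TU_R)(U_RW_R)^T ,
\]
and by (\ref{eq:good}) the outer factors have norm at most $C/\sqrt c$. The $(j,i)$ block of the middle factor is $G_{ij}\alpha_i\beta_j^T$, where $G$ is the $n\times n$ adjacency matrix of $\G$. Grouped by coordinates, this factor consists of $r^2$ copies of $G^T$, each multiplied on both sides by diagonal matrices of norm at most $1$. Replacing $G$ by the constant matrix $\bar G$ with entries $c/n$ makes its rank at most $r^2$, and changes it by at most $C\|G-\bar G\|$.

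By \cite[Theorem 5.2]{LR}, if a graph on $N$ vertices has independent edges of probability at most $d/N$, where $d\ge\log N$, then its adjacency matrix is w.h.p.\ within $C\sqrt d$ of its mean in operator norm. We apply this to $\G_1$. The remaining edges contribute at most $r+1$, so $\|G-\bar G\|\le C\sqrt{c+\log n}=c^{1/2+o(1)}$.

Thus $\|L(\theta)\|\le2$, and $L(\theta)$ is within $c^{-1/3}$ of a matrix of rank at most $r^2$. By Weyl's inequality, $f(\theta)$ is at most the product of the $r^2+1$ largest singular values, and this is at most $2^{r^2}c^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $c>\log^2n$, then w.h.p.\ $L(\theta)$ does not depend on $\theta$, and Lemma \ref{lem:inner} gives $f(1)<1$.

Otherwise, note that $f(\theta)$ is the spectral radius of the $(r^2+1)$th exterior power of $L(\theta)$. Vesentini's theorem \cite{Ves} states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Apply the maximum principle on the annulus $n^{-3}\le|\theta|\le\Theta$, with the boundary estimates of Lemmas \ref{lem:outer} and \ref{lem:inner}. For large $n$ this gives
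\[
\log f(1)\le C-\frac{\log\Theta}{\log\Theta+3\log n}\cdot\frac{\log c}4\le C-\frac b{4\log\log n}\cdot\frac{\log\log n}8=C-\frac b{32}.
\]
Taking $b>32C$ gives $f(1)<1$. So $L$ cannot have $r^2+1$ eigenvalues of modulus at least $1$, and Lemma \ref{lem:lin}(a) applies.
\end{proof}

We turn to VLS. Its linearization is a product of two orthogonal projections and cannot expand, so the only issue is the multiplicity of the eigenvalue $1$. The partition used below is in the spirit of the rigid partitions of Krivelevich, Lew and Michaeli \cite{KLM}.

\begin{theorem}\label{thm:VLS}
If $c\to\infty$, however slowly, then w.h.p.\ VLS converges to $M$ geometrically from a neighborhood of $\beta$.
\end{theorem}

\begin{proof}
The eigenvalues of $H_CH_R$ lie in $[0,1]$. The multiplicity of $1$ is the dimension of the intersection of the two ranges, which is the dimension of the space of solutions $(x,y)$ of
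\begin{equation}\label{eq:rigid}
\beta_j^Tx_i=\alpha_i^Ty_j,\qquad(i,j)\in\Ed .
\end{equation}
Call a vertex set $W$ \emph{rigid} if, for generic factors, the system induced on $W$ has a solution space of dimension at most $r^2$. It is enough to verify this for one choice of factors. Adding a vertex with $r$ neighbors in $W$ preserves rigidity. By Lemma \ref{lem:lin}(a), we must show that the whole vertex set is rigid.

Split the rows into nearly equal classes $R_1,\dots,R_r$, and the columns into $C_1,\dots,C_r$. Give the vertices of $R_k$ and $C_k$ the $k$th coordinate vector as factor. For $i\in R_k$ and $j\in C_l$, equation (\ref{eq:rigid}) then equates the $l$th coordinate of $x_i$ with the $k$th coordinate of $y_j$. So $W$ is rigid if the $r^2$ graphs induced on the sets $W\cap(R_k\cup C_l)$ are connected.

Let $\epsilon=1/(10r^3)$. With probability at least $1-4^ne^{-c\epsilon^2n}$, any $\epsilon n$ rows and any $\epsilon n$ columns span an edge. Then an induced subgraph with at least $3\epsilon n$ vertices on each side has a component with at least $\epsilon n$ rows, since otherwise its components split into two groups with at least $\epsilon n$ rows each. This component misses fewer than $\epsilon n$ columns, and hence fewer than $\epsilon n$ rows.

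Start with all vertices. Whenever one of the $r^2$ graphs is disconnected, delete its vertices outside this large component. The vertices deleted so far on account of that graph have no neighbor in the component just kept, so there are fewer than $\epsilon n$ of them on each side. The classes therefore stay large enough, and the process ends with a rigid set missing at most $2r^2\epsilon n\le n/2$ vertices.

Let $S$ be the complement of a maximal rigid superset, and let $s=|S|$. Each vertex of $S$ has fewer than $r$ neighbors outside $S$, and hence at least two $\G_0$-neighbors inside. So $S$ spans at least $s$ edges of $\G_0$, and at most $rs$ edges of $\G_1$ leave it. For a fixed set, the latter count is binomial with mean at least $cs/2$. The expected number of such sets of size $s\ge1$ is therefore at most
\[
\binom{2n}s\binom{s^2}s\Big(\frac Cn\Big)^se^{-cs/16}\le(Ce^{-c/16})^s .
\]
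The sum over $s$ tends to zero, so w.h.p.\ $S$ is empty.
\end{proof}

\section{Relation to the Experiments}
For $r=2$, the simulations of \cite{GM} place the transition of ELS near $c=3.5$, at $n=100$. This is consistent with our theorems. The quantity $\log n/\log\log n$ is about $3.0$ at $n=100$ and only about $5.3$ at $n=10^6$, so simulations can hardly distinguish it from a constant.

Those experiments use a cold start and a fixed error tolerance, and our results leave two aspects of them open. Theorem \ref{thm:lower} concerns exact convergence, and does not prevent ELS from passing close to $M$ at bounded $c$. Theorems \ref{thm:upper} and \ref{thm:VLS} are local, with neighborhoods that depend on the instance. It would also be interesting to know whether $a_1$ and $a_2$ can be brought together, and whether planting an $(r+2)$-regular graph, which makes the gains integrable, restores stability at bounded $c$.

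\end{document}
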